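# The Critical Power of λ in Kiefer's Inequality for ϕ-Mixing Markov Chains

Claude

*Autonomous unpublished manuscript*

Let $D_n$ be the Kolmogorov–Smirnov statistic of a stationary sequence of random $p$-vectors with continuous marginals, whose ϕ-mixing coefficients have sum $A\in(0,\infty)$. For every $p$ and $A$, a geometrically mixing Markov chain is constructed for which $\sup_nP\{D_n>\lambda\}\ge c\lambda^{\kappa}\exp\{-2\lambda^2/(1+4A)\}$ for $\lambda\ge1$. Here $\kappa=2\lfloor p/2\rfloor\rho(A)-1$ and $\rho$ is explicit. The reverse inequality, with $\kappa+\varepsilon$ and a constant depending on $\varepsilon$ and on the law of the sequence, is proved for all Markov chains in this class, and for the whole class when $A\le\frac12$. In dimensions two and three, $\kappa$ changes sign at $A=(1+\sqrt{73})/12$.

*Key words and phrases.* Empirical processes, ϕ-mixing, Kiefer's inequality, Dvoretzky–Kiefer–Wolfowitz inequality, Markov chains.

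## 1. Introduction

Consider a stationary sequence $\{X_i,\ i\in\mathbb Z\}$ in $\mathbb R^p$ whose coordinates have continuous distribution functions $F_1,\dots,F_p$. Write $\mathcal F_k=\sigma(X_i,\ i\le k)$. The mixing coefficient $\phi_n$ is the least constant such that

$$|E(Z\mid\mathcal F_0)-EZ|\le\phi_n\quad\text{a.s.}\tag{1.1}$$

for every $\sigma(X_i,\ i\ge n)$-measurable $Z$ with values in $[0,1]$. We assume throughout that

$$0<A=\textstyle\sum_{n\ge1}\phi_n<\infty.\tag{1.2}$$

Let $\mu$ be the law of $Y_i=(F_1(X_{i1}),\dots,F_p(X_{ip}))$. Put $S_n(g)=\sum_{i=1}^n[g(Y_i)-\mu(g)]$, identifying sets with their indicators. For $t\in[0,1]^p$, let $B_t=\{y:y\le t\}$ be the orthant with corner $t$. The empirical process and the Kolmogorov–Smirnov statistic are

$$W_n(t)=n^{-1/2}S_n(B_t),\qquad D_n=\sup\nolimits_t|W_n(t)|.\tag{1.3}$$

For independent observations and $p=1$, Dvoretzky, Kiefer and Wolfowitz (1956) proved that $P\{D_n>\lambda\}\le Ce^{-2\lambda^2}$. For general $p$, Kiefer (1961) obtained the bound $C_\varepsilon e^{-(2-\varepsilon)\lambda^2}$. The $\varepsilon$ conceals a power of $\lambda$. Adler and Brown (1986) showed that the worst tail of the Gaussian limit has order $\lambda^{2(p-1)}e^{-2\lambda^2}$, and Talagrand (1994) gave bounds of this type for finite $n$.

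Sen (1974) pointed out that no analogue of Kiefer's inequality was available under ϕ-mixing. He proved the bound $C\lambda^{-2(k+1)}$ when $\sum n^k\phi_n^{1/2}<\infty$. Gaussian bounds came later. The inequality of Rio (2000) gives concentration of $D_n$ about its mean with exponent $2/(1+2A)^2$; see also Samson (2000), Kontorovich and Ramanan (2008), and Kontorovich and Weiss (2014). At a single point with $\mu(B_t)=\frac12$, Rio (2017, Chapter 2) gives the exponent $2/(1+4A)$. This is the exponent of a symmetric two-state chain. Two-state chains are also extremal under spectral gap conditions (León and Perron (2004); Fan, Jiang and Sun (2021)). These results suggest measuring the tail of $D_n$ against

$$\Psi(\lambda)=\exp\{-\lambda^2/(2\sigma^2)\},\qquad \sigma^2=(1+4A)/4.\tag{1.4}$$

They do not determine the power of $\lambda$ that must accompany $\Psi$.

Our first aim is to show how far Sen's bound can be improved. In Section 2 we construct, for every $p$ and $A$, a Markov chain that satisfies his conditions for all $k$ and whose tail is at least $c\lambda^\kappa\Psi(\lambda)$. For $A\le\frac12$ the power is

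$$\kappa=2\Big\lfloor\frac p2\Big\rfloor\frac{1+3A}{1+5A+2A^2}-1,\tag{1.5}$$

and the general formula is (2.2). Unlike the power for independent observations, $\kappa$ need not be an integer, and it increases only at even dimensions.

Our second aim is to prove that the power in this example is the largest possible. After preparations in Sections 3 and 4, we obtain in Section 5 the upper bound $C\lambda^{\kappa+\varepsilon}\Psi(\lambda)$ for all Markov chains satisfying (1.2). The Markov property is not needed when $A\le\frac12$. The constant in this bound depends on $\varepsilon$ and on the law of the sequence.

We write $q=\lfloor p/2\rfloor$ and $\Gamma(f,g)=\sum_{k\in\mathbb Z}\operatorname{Cov}(f(Y_0),g(Y_k))$. Positive constants $c,C$ may change from line to line.

## 2. A lower bound for the tail probabilities

Put

$$r=\frac{2A}{1+2A},\qquad a^*=\frac A{1+A},\qquad U(a)=(1+A)\sum_{j\ge1}2^{-j}\big[2a-(1+a)(1-r^j)\big]^+.\tag{2.1}$$

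We shall often use the identities $\sum_{j\ge1}r^j=2A$ and $a^*=\sum_{j\ge1}(r/2)^j=\frac r2(1+a^*)$. Define

$$\rho=\rho(A)=\max_{0\le a\le a^*}\frac{1+2a}{1+2a+2A+U(a)},\qquad \kappa=2q\rho-1.\tag{2.2}$$

Dropping $U$ gives

$$\rho\le\rho_0:=\frac{1+3A}{1+5A+2A^2}<1.\tag{2.3}$$

The $j$th term of $U$ vanishes on $[0,a^*]$ when $r+r^j\le1$. Hence $\rho=\rho_0$ for $A\le\frac12$.

**Theorem 2.1.** *For every $p\ge1$ and $A\in(0,\infty)$, there is a stationary Markov chain in $\mathbb R^p$ with continuous marginals and $\phi_n=r^n/2$, so that $\sum\phi_n=A$, for which*

$$\liminf_{n\to\infty}P\{D_n>\lambda\}\ge c\,\lambda^\kappa\,\Psi(\lambda),\qquad\lambda\ge1.\tag{2.4}$$

**Proof.** The chain will have an orthant $H$ of limiting variance $\sigma^2$, to which many small sets can be added at little cost in variance. The power of $\lambda$ comes from maximizing over these sets.

(a) *The chain.* We first work on an abstract state space, keeping the letters $Y_i$ and $\mu$. It consists of three disjoint copies $H,N,O$ of $(0,1)$. The measure $\mu$ is uniform on each, with masses $\frac12$, $\eta=\frac12\min(r,1-r)$ and $\frac12-\eta$. Let $\xi=1$ on $H$ and $\xi=-1$ elsewhere, and call $H$ and $H^c$ the two *sides*.

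Let $a$ attain the maximum in (2.2), and put $\pi=a/(1+a)\le r/2$. Let $b$ be the indicator of $(1-2\pi,1)\subset H$. Define a measure $R(y,\cdot)$ as follows.

- On $H$, it is $\frac r2\delta_{ry}$ if $y\in H$. Otherwise it is the restriction of $\mu$ to $(0,r)\subset H$.
- On $N$, it is $b(y)\mu$ if $y\in H$, it is $\pi\delta_y$ if $y\in N$, and it is zero if $y\in O$.
- On $O$, it is the multiple of $\mu$ that makes $R(y,H^c)=r/2$.

Since $\eta\le r/2\le\mu(O)$, we have

$$\begin{gathered}R(y,\cdot)\ge0\text{ has mass }r/2\text{ on each side},\\ R(y,\cdot)\le\mu\text{ on the side opposite to }y,\qquad\textstyle\int\xi(y)R(y,\cdot)\,\mu(dy)=0.\end{gathered}\tag{2.5}$$

To check the last identity, integrate $R(y,\cdot)$ over either side. The result is $\frac12\mu$ restricted to $(0,r)$ on $H$, and $\pi\mu$ on $N$. On $O$ it is a multiple of $\mu$ determined by the total mass.

By (2.5), $\mu(dz)+\xi(y)\xi(z)R(y,dz)$ is a Markov kernel with invariant law $\mu$. Its $k$th power is $\mu(dz)+\xi(y)\xi(z)R^k(y,dz)$. As $R^k(y,\cdot)$ has mass $r^k/2$ on each side, the stationary chain has $\phi_k=r^k/2$. Moreover,

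$$\operatorname{Cov}(f(Y_0),g(Y_k))=\mu\big(\xi f\cdot R^k(\xi g)\big),\qquad k\ge1.\tag{2.6}$$

(b) *The covariances.* For $I\subset N$ we have $R1_I=\pi1_I+\mu(I)b$. Therefore

$$\textstyle\sum_{k\ge1}R^k1_I=a1_I+\mu(I)f,\qquad f=(1+a)\sum_{k\ge0}R^kb.$$

The operator $R$ preserves the property of being constant on $H^c$, so $f$ equals a constant $u$ there. The equation $f=(1+a)b+Rf$ reads

$$f(x)=(1+a)b(x)+\tfrac r2u+\tfrac r2f(rx)\quad(x\in H),\qquad u=\tfrac r2u+\tfrac12\textstyle\int_0^rf(x)\,dx.$$

The first equation gives $f(x)=a^*u+(1+a)\sum_{j\ge0}(r/2)^jb(r^jx)$. Substituting into the second,

$$(1-a^*)u=(1+a)\textstyle\sum_{j\ge1}2^{-j}(r^j-1+2\pi)^+.$$

Thus $u=U(a)$. By (2.5), $R^k1_I$ has the same integral over both sides, so $\sum_{k\ge1}\mu(R^k1_I)=(2a+u)\mu(I)$.

Put $v=1+2a$ and $d=1+2a+2A+u$, so that $\rho=v/d$. For $I,J\subset N$, (2.6) yields

$$\begin{gathered}\Gamma(H,H)=\sigma^2,\qquad\Gamma(H,I)=-\tfrac12d\,\mu(I),\\ \Gamma(I,J)=v\,\mu(I\cap J)+(2u-1)\mu(I)\mu(J).\end{gathered}\tag{2.7}$$

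Let $W$ be the centered Gaussian process with covariance $\Gamma$, and put $Z=W(H)$. By (2.7) we may write

$$W(I)=\sqrt v\,[\mathbb B(I)-\mu(I)\mathbb B(N)/\eta]+\mu(I)W(N)/\eta,$$

where $\mathbb B$ is a white noise on $(N,\mu)$ independent of $(Z,W(N))$. Regressing $W(N)$ on $Z$ gives

$$W(H\cup I)=Z+\sqrt v\,\mathbb B(I)-\mu(I)\Big(\frac{d}{2\sigma^2}Z+\zeta\Big),\tag{2.8}$$

where $\zeta$ is Gaussian and $(\mathbb B,\zeta)$ is independent of $Z$.

(c) *The embedding.* Send $x\in H$ to $(-x,\dots,-x)$ and $x\in O$ to $(1+x,\dots,1+x)$. If $p=1$, send $x\in N$ to $x$.

If $p\ge2$, cut $N$ into $q$ intervals $N_j$ of equal mass, each reparametrized by $x\in(0,1)$. Send $x\in N_j$ to the point whose coordinates $2j-1$ and $2j$ are $x$ and $1-x$, and whose other coordinates are $-x$. The use of an antidiagonal to turn orthants into intervals goes back to Kiefer and Wolfowitz (1958).

The map is injective, so the image is a Markov chain, and its marginals are continuous. Let $I$ be a union of intervals $[\alpha_j,\beta_j]\subset N_j$, one for each $j\le q$. Then $H\cup I$ is the trace of an orthant: take coordinates $2j-1$ and $2j$ of the corner to be $\beta_j$ and $1-\alpha_j$, and the last coordinate to be $0$ if $p$ is odd.

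The central limit theorem holds when $\sum\phi_n^{1/2}<\infty$ (Billingsley (1968), Theorem 20.1). Applying it to finite collections of these sets gives

$$\liminf\nolimits_nP\{D_n>\lambda\}\ge P\{\sup\nolimits_IW(H\cup I)>\lambda\}.\tag{2.9}$$

The right side is at least $P\{Z>\lambda\}$. This settles the case $p=1$, and also bounded $\lambda$. Suppose now that $q\ge1$ and $\lambda$ is large.

(d) *The supremum.* We use a classical renewal argument (compare Iglehart (1972)). Let $V$ be a Brownian motion with drift $-\frac12$, and let $\tau_j$ be its hitting time of $-j$. Since $e^V$ is a martingale, $V$ reaches $-j+\log T$ during $[\tau_j,\tau_{j+1}]$ with probability

$$(1-e^{-1})/(T-e^{-1})\ge1/(2T).$$

These events are independent, and $\tau_j/j\to2$. Using the first $\lfloor T/4\rfloor$ of them, we find for large $T$ that

$$P\{\max\nolimits_{0\le s\le t\le T}[V(t)-V(s)]\ge\log T\}\ge1/9.\tag{2.10}$$

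Fix $K>0$ with $P\{\zeta>K\}<9^{-q}/2$. Put $w=d\lambda/(2\sigma^2)+K$ and $T=4w^2\eta/(qv)$. Apply (2.10) on each $N_j$, after scaling time by $v/(4w^2)$ and space by $v/(2w)$. With probability at least $9^{-q}/2$, and independently of $Z$, we have $\zeta\le K$ and

$$\max_I\,[\sqrt v\,\mathbb B(I)-w\mu(I)]\ge\gamma:=\frac{qv}{2w}\log T=2q\rho\sigma^2\frac{\log\lambda}\lambda+O(\lambda^{-1}).$$

If also $\lambda-\gamma<Z\le\lambda$, then (2.8) exceeds $\lambda$ for some $I$. Finally, $\gamma>1/\lambda$ and

$$P\{\lambda-\gamma<Z\le\lambda-\gamma+1/\lambda\}\ge c\lambda^{-1}e^{-(\lambda-\gamma)^2/(2\sigma^2)}\ge c\lambda^{2q\rho-1}\Psi(\lambda).\qquad\square$$

## 3. Exponential inequalities with uniform constants

We return to a general sequence satisfying (1.2). Constants in this section depend only on $p$ and $A$.

**Lemma 3.1.** *For every Borel set $B$ and every $n$,*

$$\log Ee^{\theta S_n(B)}\le n(\sigma^2\theta^2/2-c\theta^4),\qquad|\theta|\le4,\tag{3.1}$$

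$$\log Ee^{\theta S_n(B)}\le Cn\mu(B)\theta^2,\qquad|\theta|\le c.\tag{3.2}$$

**Proof.** Put $g_i=1_B(Y_i)-\mu(B)$ and $\chi_i=E(g_{i+1}+\dots+g_n\mid\mathcal F_i)$. Then $|\chi_i|\le A$ and $E(g_i+\chi_i\mid\mathcal F_{i-1})=\chi_{i-1}$.

For (3.1) we may take $\theta>0$. Let $\Delta>0$ solve

$$\Delta+\frac{\Delta^4}{6(1+2A)^4\theta^4}=\frac{\sigma^2\theta^2}2.$$

Treating the cases $\Delta\le\sigma^2\theta^2/4$ and $\Delta>\sigma^2\theta^2/4$ separately shows that $\Delta\le\sigma^2\theta^2/2-c\theta^4$.

Write $\ell_m(y)=e^m(1+y-m)$. Let $I$ be a closed interval of length $\theta$, and let $J$ be a closed interval of length at most $2A\theta$ on which $\ell_m>0$. We claim that, for some $m'$,

$$e^x\ell_m(y)\le e^\Delta\ell_{m'}(x+y),\qquad x\in I,\ y\in J.\tag{3.3}$$

Assume this. Let $I$ contain the values of $\theta g_i$, and let $J_i$ be the smallest closed interval containing $\theta\chi_i$ almost surely. Then $J_n=\{0\}$ and $J_{i-1}\subset I+J_i$. Backward induction from $m_n=0$ gives constants $m_i$ with $\ell_{m_i}>0$ on $J_i$ and

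$$E(e^{\theta(g_{i+1}+\dots+g_n)}\mid\mathcal F_i)\le e^{(n-i)\Delta}\ell_{m_i}(\theta\chi_i).$$

Since $E\ell_{m_0}(\theta\chi_0)=\ell_{m_0}(0)\le1$, (3.1) follows.

To prove (3.3), note that moving $m$ to the nearest point of $J$ can only increase $\ell_m$ on $J$. After translations we may thus assume that $m=0$, $I=[0,\theta]$ and $J=[-\alpha_0,\beta_0]$, with $0\le\alpha_0<1$ and $\beta_0\ge0$.

Let $h(z)=z-\log(1+z)$, so that $\ell_m(y)=e^{y-h(y-m)}$ where it is positive. For $s\ge0$, define $\alpha(s)\in[0,1)$ and $\beta(s)\ge0$ by

$$h(-\alpha(s))=h(-\alpha_0)+s,\qquad h(\beta(s))=h(\beta_0)+s.$$

For $s>0$ we have $\alpha'=1/\alpha-1$ and $\beta'=1/\beta+1$. Put $w=\alpha+\beta$, and let $s_1$ solve $w(s_1)=w(0)+\theta$. Take $m'=\alpha(s_1)-\alpha_0\ge0$. Then $\theta-m'=\beta(s_1)-\beta_0\ge s_1$.

The function $e^{s_1}\ell_{m'}(x+y)-e^x(1+y)$ vanishes at $(0,-\alpha_0)$ and at $(\theta,\beta_0)$. Its derivative in $y$ is $e^{s_1+m'}-e^x$, which is nonnegative at $x=0$ and nonpositive at $x=\theta$. The function is therefore nonnegative on these two edges. Being concave in $x$, it is nonnegative on $I\times J$.

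It remains to show that $s_1\le\Delta$. With $z=\beta^2-\alpha^2$, differentiation gives

$$(w^2)'=\frac8{1-z^2/w^4}\ge8+\frac{8z^2}{w^4},\qquad z'=2w.$$

Thus $w^2\ge8s$, and $z'\ge4\sqrt{s_1}$ on $[s_1/2,s_1]$. It follows that $\int_0^{s_1}z^2\,ds\ge16s_1(s_1/2)^3/12=s_1^4/6$. Since $w\le(1+2A)\theta$ on $[0,s_1]$,

$$8s_1+\frac{8s_1^4}{6(1+2A)^4\theta^4}\le w(s_1)^2-w(0)^2\le(1+4A)\theta^2.$$

Hence $s_1\le\Delta$.

For (3.2), let $|\beta|\le1/(4+4A)$ and $w_i=1+\beta\chi_i$. The sequence $w_i\prod_{1\le j\le i}(1+\beta g_j/w_j)$ is a martingale with mean one, and $w_n=1$. With $K=2(1+A)$,

$$\log(1+\beta g_j/w_j)\ge\beta g_j-K\beta^2|g_j|\ge(\beta-K\beta^2)g_j-2K\beta^2\mu(B).$$

Taking $\theta=\beta-K\beta^2$ proves (3.2). □

**Lemma 3.2.** *For every $\lambda\ge1$ there is a set $\mathcal T\subset[0,1]^p$ of at most $C\lambda^{4p}$ points such that, for all $n$,*

$$P\{D_n>\max\nolimits_{t\in\mathcal T}|W_n(t)|+(p+6)/\lambda\}\le Ce^{-3\lambda^2}.$$

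**Proof.** Let $\mathcal T_j$ be the grid of mesh $1/m_j$, where $m_j=2^j\lceil K\lambda^4\rceil$, and take $\mathcal T=\mathcal T_0$. Let $J\ge0$ be the first index with $m_J\ge\lambda\sqrt n$. By monotonicity of distribution functions, $D_n\le\max_{\mathcal T_J}|W_n|+p/\lambda$.

By (3.2),

$$P\{|S_n(B)|>y\sqrt n\}\le2\exp\{-c\min(y^2/\mu(B),\,y\sqrt n)\}.$$

For $1\le j\le J$, rounding a point of $\mathcal T_j$ down to $\mathcal T_{j-1}$ removes mass at most $p/m_j$ from its orthant. Also $\sqrt n>m_j/(2\lambda)$. So the probability that some such rounding changes $W_n$ by more than $2^{-j/4}/\lambda$ is at most

$$2(m_j+1)^p\exp(-c2^{j/2}K\lambda^2).$$

Take $K$ large, sum over $j$, and use $\sum_{j\ge1}2^{-j/4}<6$. □

From now on, let

$$\theta=\lambda/(\sigma^2\sqrt n),\qquad x=\sqrt n\,[\lambda-(p+6)/\lambda],\qquad\text{so that}\quad e^{n\sigma^2\theta^2/2-\theta x}\le C\Psi(\lambda).\tag{3.4}$$

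**Theorem 3.3.** *Under (1.2), for all $n\ge1$ and $\lambda\ge1$,*

$$P\{D_n>\lambda\}\le C\lambda^{4p}\,\Psi(\lambda)\,e^{-c\lambda^4/n}.$$

**Proof.** The probability vanishes unless $n\ge\lambda^2$. In that case $\theta\le4$ and $e^{-3\lambda^2}\le\Psi(\lambda)e^{-\lambda^4/n}$. Bound $P\{|S_n(B_t)|>x\}$ for $t\in\mathcal T$ by (3.1) and (3.4), and apply Lemma 3.2. □

## 4. Sets of maximal variance

Call a Borel set $B_0$ *extremal* if $\Gamma(B_0,B_0)=\sigma^2$. Its complement is then extremal too, and we again call $B_0$ and $B_0^c$ the two sides. Put $\xi=2\cdot1_{B_0}-1$ and $\xi_i=\xi(Y_i)$. Let $\nu_k=P(Y_k\in\cdot\mid\mathcal F_0)-\mu$.

**Lemma 4.1.** *Every Borel set $B$ has $\Gamma(B,B)\le\sigma^2$. If $B_0$ is extremal, then $\mu(B_0)=\frac12$ and, for $k\ge1$,*

$$\phi_k=r^k/2,\qquad E(\xi_k\mid\mathcal F_0)=r^k\xi_0.$$

*Moreover, $R_k(dz)=\xi_0\xi(z)\nu_k(dz)$ is almost surely a nonnegative measure with mass $r^k/2$ on each side.*

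**Proof.** For any Borel set $B_0$,

$$\operatorname{Cov}(1_{B_0}(Y_0),1_{B_0}(Y_k))=\tfrac12E[\xi_0\nu_k(B_0)]\le\phi_k/2.$$

Summing gives the first assertion. Equality forces $\mu(B_0)=\frac12$ and $\nu_k(B_0)=\phi_k\xi_0$, that is, $E(\xi_k\mid\mathcal F_0)=2\phi_k\xi_0$. Iterating the case $k=1$ gives $2\phi_k=(2\phi_1)^k$, and then (1.2) gives $2\phi_1=r$.

Almost surely, $\sup_B|\nu_k(B)|\le\phi_k$. Hence $\xi_0\nu_k$ attains its maximum at $B_0$, so that $(B_0,B_0^c)$ is a Hahn decomposition for it. □

Fix an extremal set $B_0$, and let

$$\omega(\delta)=\textstyle\sum_{k\ge0}\min(\delta,r^k)=O(\delta\log(e/\delta)).$$

If $|g|\le K$ and $\mu(g\ne0)\le\delta$, bounding the covariances term by term gives

$$|\Gamma(\xi,g)|+\Gamma(g,g)\le C_K\,\omega(\delta).\tag{4.1}$$

The next lemma shows that the ratio $v/d$ in Section 2 is optimal for Markov chains. **In the rest of the paper, $\bar\rho=\rho$ if $\{X_i\}$ is a Markov chain, and $\bar\rho=\rho_0$ otherwise.**

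**Lemma 4.2.** *Let $g=1_B-1_{B_0}$ and $\delta=\mu(B\triangle B_0)$. Then $-\Gamma(\xi,g)\ge\delta$. Also, uniformly in $B$ as $\delta\to0$,*

$$\Gamma(g,g)\le-\bar\rho\,\Gamma(\xi,g)+o(\delta).$$

**Proof.** We have $g=-\xi1_I$ with $I=B\triangle B_0$. Put $F_I=\sum_{k\ge1}R_k(I)\ge0$. Lemma 4.1 gives

$$-\Gamma(\xi,g)=(1+2A)\delta+EF_I,\qquad\Gamma(g,g)\le\delta+2E[1_I(Y_0)F_I].\tag{4.2}$$

This proves the first assertion.

Let $I'$ be the part of $I$ on one side. When $Y_0$ lies on the other side, $R_k(I')=-\nu_k(I')\le\delta$, and so $F_{I'}\le\omega(\delta)$. The cross terms between the two parts of $I$ in (4.2) are therefore $o(\delta)$. We may thus assume that $\delta>0$ and that $I$ lies in one side $S$. Call the other side $S'$. With $f=F_I/\delta$ and $a'=E[1_I(Y_0)f]$, we must show that

$$1+2a'\le\bar\rho\,(1+2A+Ef)+o(1).\tag{4.3}$$

Let $m=\lfloor\delta^{-1/2}\rfloor$. By (1.1), the conditional probability of visiting $I$ within the next $m$ steps is always at most $\pi'=r/2+m\delta$. Applying this at successive visits, the conditional mean number of visits at times $1,\dots,m$ is at most $\pi'/(1-\pi')$. On $\{Y_0\in S\}$ it follows that $F_I\le\pi'/(1-\pi')+\sum_{k>m}r^k$. Thus

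$$a'\le a^*+o(1).\tag{4.4}$$

Since $E\nu_k(I)=0$, we have $E[f;Y_0\in S]=E[f;Y_0\in S']$. Hence $Ef\ge2a'$, and (4.4) gives (4.3) with $\rho_0$.

Now suppose that $\{X_i\}$ is a Markov chain. So is $\{Y_i\}$, because $Y_i$ determines $X_i$ almost surely. Then $R_k=R^k(Y_0,\cdot)$ for a kernel $R$ satisfying (2.5). We arrange that (2.5) holds for every $y$ by setting $R(y,\cdot)=r\mu$ on a null set.

Regard $f=\delta^{-1}\sum_{k\ge1}R^k1_I$ as a function on the state space, and put

$$u=\inf\nolimits_Sf,\qquad V=(f+\delta^{-1}1_I-u)1_S\ge0,\qquad M=\mu(V)\ge1.$$

Then

$$f=RV+\tfrac r2u+R(f1_{S'}),\qquad\mu(f)=2(M-1)+u.\tag{4.5}$$

On $S'$ we have $f\le\omega(\delta)/\delta$. As $f$ has equal integrals over the two sides, also $u\le\omega(\delta)/\delta$. Integrating over $I$, and using (4.5) and (2.5), we get

$$M\ge1+a'-\omega(\delta),\qquad\textstyle\int_{S'}RV\,d\mu=\int_SRV\,d\mu\ge a'-\omega(\delta).$$

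Let $a=\min\{a^*,[a'-\omega(\delta)]^+\}$. By (4.4) and (2.5),

$$a'\le a+o(1),\qquad M\ge1+a,\qquad\textstyle\int_{S'}RV\,d\mu\ge a,\qquad RV\le M\text{ on }S'.\tag{4.6}$$

For $0\le t\le1$, let $L(t)$ be the infimum of $\mu(hf)$ over functions $0\le h\le1_{S'}$ with $\mu(h)=t/2$. For such an $h$, (4.6) gives $\mu(hRV)\ge[a-M(1-t)/2]^+$. On $S'$, the measure $\int h(y)R(y,\cdot)\mu(dy)$ has mass $rt/4$ and is bounded by

$$\textstyle\int_{S'}R(y,\cdot)\,\mu(dy)=\int_SR(y,\cdot)\,\mu(dy)\le\mu/2.$$

Hence (4.5) yields

$$L(t)\ge[a-M(1-t)/2]^++rut/4+L(rt)/2.$$

Iterating from $t=r$ gives

$$L(r)\ge\Sigma(M)+\tfrac r2a^*u,\qquad\Sigma(M)=\textstyle\sum_{j\ge1}2^{-j}[2a-M(1-r^j)]^+.$$

For $y\in S$, the restriction of $R(y,\cdot)$ to $S'$ is at most $\mu$ and has mass $r/2$. So (4.5) also gives $u\ge\frac r2u+L(r)$. Combining these bounds, $u\ge(1+A)\Sigma(M)$.

The function $(1+A)\Sigma$ equals $U(a)$ at $1+a$. It is 1-Lipschitz, since $\sum2^{-j}(1-r^j)=1/(1+A)$. Therefore

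$$\mu(f)\ge2(M-1)+U(a)-(M-1-a)\ge2a+U(a).$$

By (2.2) and (4.6), this proves (4.3) with $\rho$. □

## 5. An upper bound for the tail probabilities

Constants may now depend on the law of the sequence. In the two lemmas below, $\lambda$ is large and $n\ge\lambda^3$. In particular $\theta\le4n^{-1/6}$ is small.

Let $B_0$ be extremal. By Lemma 4.1, $P(\xi_{i+1}=z\mid\mathcal F_i)=(1+r\xi_iz)/2$ for $z=\pm1$. Let $e^\Lambda$ and $h$ be the Perron eigenvalue and right eigenvector of the matrix $\big(\frac12(1+ryz)e^{\theta z/2}\big)_{y,z=\pm1}$. First order perturbation gives $\Lambda=O(\theta^2)$ and, after normalization, $h(z)=1+A\theta z+O(\theta^2)$. By (3.1), $\Lambda\le\sigma^2\theta^2/2$. The sequence

$$L_k=e^{\theta S_k(B_0)-k\Lambda}\,h(\xi_k)/h(\xi_0),\qquad k\ge0,$$

is a martingale with mean one. Let $dQ=L_n\,dP$. By (3.4), for every $\mathcal E\in\mathcal F_n$,

$$P(\mathcal E)\le C\Psi(\lambda)\,E_Q\big[e^{\theta(x-S_n(B_0))};\,\mathcal E\big].\tag{5.1}$$

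**Lemma 5.1.** *Fix $K$. Suppose that $|g|\le K$, $\mu(g\ne0)\le\delta$ and $0\le i<j\le n$. Then, uniformly as $\lambda\to\infty$,*

$$\log E_Qe^{\theta[S_j(g)-S_i(g)]}\le\tfrac12(j-i)\theta^2\{\Gamma(\xi,g)+\Gamma(g,g)+\delta\,o(1)\}+o(1).$$

**Proof.** Let $m=\lceil3\log n/\log(1/r)\rceil$. Then $nr^m\to0$ and $\theta m^2\to0$. Put $g_k=g(Y_k)-\mu(g)$, $V_k=S_k(g)-S_i(g)$ and $u_k=E[L_ke^{\theta V_k}]$. The expectation to be bounded is $u_j$.

For $i\le k\le i+2m$ we have $u_k=1+O(\theta m)$. For larger $k$, let $k'=k-2m$. The martingale property and Taylor expansion give

$$\begin{aligned}u_k-u_{k-1}&=E[L_ke^{\theta V_{k-1}}(e^{\theta g_k}-1)]\\&=E\big[L_{k'}e^{\theta V_{k'}}\{\theta g_k+\theta^2(Tg_k+g_k^2/2)+O(\theta^3m^2|g_k|)\}\big],\end{aligned}$$

where

$$T=\tfrac12\textstyle\sum_{k'<l\le k}\xi_l+A(\xi_k-\xi_{k'})+\sum_{k'<l<k}g_l.$$

Given $\mathcal F_{k'}$, the means of $g_k$ and $|g_k|$ are $O(r^m)$ and $O(\delta+r^m)$ respectively. For $k'\le l\le k$, each product $\xi_lg_k$ or $g_lg_k$ has conditional mean within $O(r^m)$ of its mean. Indeed, this is (1.1) when $l\ge k'+m$, and otherwise both means are $O(r^m)$.

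Since $A\,E\xi_kg_k=\frac12\sum_{l>k}E\xi_lg_k$, we have

$$E[Tg_k+g_k^2/2]=G+O(r^m),\qquad G=\tfrac12\{\Gamma(\xi,g)+\Gamma(g,g)\}.$$

By (4.1), $G=O(m\delta+r^m)$. Also $u_{k'}=u_{k-1}(1+O(\theta m))$. Hence

$$u_k/u_{k-1}=1+\theta^2G+O(\theta^3m^2\delta+r^m).$$

Take logarithms and sum over $k$. □

The factor $\lfloor p/2\rfloor$ comes from a theorem of Clarkson and Shor (1989). It states that at most $C_p\,l^{\lfloor p/2\rfloor}k^{\lceil p/2\rceil}$ subsets of size at most $k$, $k\ge1$, can be strictly separated by hyperplanes from the rest of a set of $l$ points in $\mathbb R^p$. We combine it with the sampling argument of Dudley (1978). The result is a crude form of the shallow packing lemma; see Dutta, Ezra and Ghosh (2016). The distance between two sets is the $\mu$-measure of their symmetric difference.

**Lemma 5.2.** *Fix $\varepsilon\in(0,1)$. Let $\mathcal B$ consist of at most $C\lambda^{4p}$ orthants, all within distance $\lambda^{-2+\varepsilon}$ of an orthant $B_0$. Then there is a subfamily $\mathcal B^*$ of size $O(\lambda^{2q+7p\varepsilon})$ such that each $B\in\mathcal B$ is within distance $\lambda^{-2-\varepsilon}$ of some $B^*\in\mathcal B^*$.*

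**Proof.** Take a maximal $\lambda^{-2-\varepsilon}$-separated subfamily $\mathcal B^*$. Draw $l=\lceil\lambda^{2+2\varepsilon}\rceil$ independent points from $\mu$, and let $k=\lceil6\lambda^{3\varepsilon}\rceil$.

Two given members of $\mathcal B^*$ have the same trace on the sample with probability at most $\exp(-\lambda^\varepsilon)$. A given set $B\triangle B_0$ contains more than $k$ sample points with probability at most $\exp(-\lambda^{3\varepsilon})$. We can therefore fix a sample for which none of these events occurs and no coordinates are tied. It remains to count traces.

Among the sample points in $B_0$, an orthant $B\in\mathcal B^*$ omits, for each $j$, those with the $k_j\le k$ largest $j$th coordinates. This allows at most $(k+1)^p$ traces.

Among the other sample points, $B$ contains at most $k$. As in Pach and Tardos (2013), replace the $j$th coordinate of each point by $(2p)^{e_j}$, where $e_j$ is its rank in that coordinate. The orthant $\{e_j\le s_j\text{ for all }j\}$ then has the same trace as the half-space $\sum_j(2p)^{e_j-s_j}<3p/2$, and the separation is strict. By the Clarkson–Shor bound,

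$$|\mathcal B^*|\le Cl^qk^{2p}\le C\lambda^{2q+7p\varepsilon}.\qquad\square$$

**Theorem 5.3.** *Assume (1.2). For every $\varepsilon>0$ there is a constant $C$, depending on $\varepsilon$ and on the law of the sequence, such that*

$$\sup\nolimits_nP\{D_n>\lambda\}\le C\lambda^{2q\bar\rho-1+\varepsilon}\,\Psi(\lambda),\qquad\lambda\ge1.\tag{5.2}$$

*In particular, the power is $\kappa+\varepsilon$ if the sequence is a Markov chain or if $A\le\frac12$.*

**Proof.** We may assume that $\lambda$ is large and, by Theorem 3.3, that $n\ge\lambda^3$. By Lemma 3.2 it suffices to bound $P\{\max_{t\in\mathcal T}|S_n(B_t)|>x\}$. Call a quantity *negligible* if it is $O(\lambda^{-1}\Psi(\lambda))$. Fix $s\in(1,1/\bar\rho)$ and $\varepsilon\in(0,1)$.

Let $B_0$ be an extremal orthant, and write $g_B=1_B-1_{B_0}$. By Lemma 4.2 there is $\delta_0>0$ such that

$$s\Gamma(\xi,g_B)+s^2\Gamma(g_B,g_B)\le-c\delta\qquad\text{when }\delta=\mu(B\triangle B_0)<\delta_0.$$

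For these $B$, Lemma 5.1 applied to $sg_B$ gives

$$E_Qe^{s\theta S_j(g_B)}\le C\exp(-c\lambda^2\delta j/n),\qquad j\le n.\tag{5.3}$$

The function $t\mapsto\Gamma(B_t,B_t)$ is continuous, since its series converges uniformly. The set of corners of extremal orthants is thus compact, though possibly empty. Cover it by finitely many of the neighborhoods just described. Outside them, $\Gamma(B_t,B_t)\le\sigma^2-2\eta$ for some $\eta>0$.

(a) *Orthants outside the neighborhoods.* Let $g_i=1_B(Y_i)-\mu(B)$ for such an orthant $B$. Following Gordin (1969), put $\chi_i=\sum_{k>i}E(g_k\mid\mathcal F_i)$. Then $M_i=S_i(B)+\chi_i-\chi_0$ is a martingale within $2A$ of $S_i(B)$. With $\phi_0=1$,

$$|E(g_ig_j\mid\mathcal F_0)-Eg_ig_j|\le2\min(\phi_i,\phi_{j-i}),\qquad1\le i\le j.$$

Hence $m^{-1}E(M_m^2\mid\mathcal F_0)\to\Gamma(B,B)$ in $L^\infty$, uniformly in $B$. Fix $m$ so that this quantity is at most $\sigma^2-\eta$. For small $\theta$,

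$$E(e^{\pm\theta M_m}\mid\mathcal F_0)\le\exp\{m\theta^2(\sigma^2-\eta/2)/2\}.$$

Iterating over blocks and using (3.4) gives $P\{|S_n(B)|>x\}\le C\Psi(\lambda)e^{-c\lambda^2}$. The sum of these bounds over $\mathcal T$ is negligible.

(b) *Orthants near an extremal $B_0$.* We treat the events $S_n(B)>x$. The events $S_n(B)<-x$ follow in the same way by taking complements, which preserves extremality and distances.

By (5.1), for every $\mathcal E\in\mathcal F_n$,

$$P(\{S_n(B)>x\}\cap\mathcal E)\le C\Psi(\lambda)\,E_Q[e^{\theta S_n(g_B)};\,\mathcal E].\tag{5.4}$$

By (5.3) and Jensen's inequality, the grid orthants in the neighborhood at distance more than $\lambda^{-2+\varepsilon}$ from $B_0$ contribute at most $C\lambda^{4p}\Psi(\lambda)e^{-c\lambda^\varepsilon}$. This is negligible. Let $\mathcal B$ consist of the remaining ones, and choose $\mathcal B^*$ by Lemma 5.2.

Put $n_2=\lceil n\lambda^{-2\varepsilon}\rceil$ and $n_1=n-n_2$. For $B\in\mathcal B$, write

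$$S_n(g_B)=S_{n_1}(g_{B^*})+Z_B,\qquad Z_B=S_{n_1}(g_B-g_{B^*})+[S_n(g_B)-S_{n_1}(g_B)].$$

Both $n_1\theta^2\omega(\lambda^{-2-\varepsilon})$ and $n_2\theta^2\omega(\lambda^{-2+\varepsilon})$ tend to zero. By Lemma 5.1 and (4.1), each of the two summands $Z$ of $Z_B$ therefore satisfies $E_Qe^{K\theta Z}\le C_K$ for every fixed $K>0$. So the event

$$\mathcal E=\{\max\nolimits_{B\in\mathcal B}\theta Z_B>\varepsilon\log\lambda\}$$

has $Q(\mathcal E)\le C_K\lambda^{4p-K\varepsilon/2}$. By (5.3), (5.4) and Hölder's inequality, its total contribution is at most $C\lambda^{4p}\Psi(\lambda)Q(\mathcal E)^{1-1/s}$. This is negligible for large $K$.

Outside $\mathcal E$, the inequality $\max_{\mathcal B}S_n(B)>x$ implies

$$S_n(B_0)>y:=x-\max\nolimits_{B\in\mathcal B^*}S_{n_1}(g_B)-\theta^{-1}\varepsilon\log\lambda.$$

The variable $y$ is $\mathcal F_{n_1}$-measurable. Under $Q$ and given $\mathcal F_{n_1}$, the last $n_2$ signs $\xi_i$ form a Markov chain with transition probabilities bounded away from zero. Given also every second one of these signs, the others are independent and take each value with probability bounded away from zero. The standard concentration function bound for independent summands shows that every conditional atom of $S_n(B_0)$ has mass at most $Cn_2^{-1/2}$.

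The values of $S_n(B_0)$ are spaced one apart. Summing a geometric series in (5.1), we obtain

$$\begin{aligned}P\{S_n(B_0)>y\}&\le\frac{C\Psi(\lambda)}{\theta\sqrt{n_2}}\,E_Qe^{\theta(x-y)}\\&\le C\lambda^{2\varepsilon-1}\Psi(\lambda)\Big(\sum_{B\in\mathcal B^*}E_Qe^{s\theta S_{n_1}(g_B)}\Big)^{1/s}\\&\le C\lambda^{(2q+7p\varepsilon)/s+2\varepsilon-1}\,\Psi(\lambda).\end{aligned}$$

The last step uses (5.3) and Lemma 5.2. Since $s$ may be taken arbitrarily close to $1/\bar\rho$ and $\varepsilon$ arbitrarily small, (5.2) follows. □

Say that a sequence has the *DKW property* if $\sup_nP\{D_n>\lambda\}=O(\Psi(\lambda))$ as $\lambda\to\infty$.

**Corollary 5.4.** *Assume (1.2), and let $A_c=(1+\sqrt{73})/12=0.795\ldots$.*

(i) *For $p=1$, every sequence has the DKW property.*

(ii) *For $p=2$ or $3$ and each $A<A_c$, some Markov chain lacks it. In these dimensions, every Markov chain with $A>A_c$ has it, as does every sequence with $A>1$.*

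(iii) *For each $A$ and all sufficiently large $p$, some Markov chain lacks it.*

**Proof.** Parts (i) and (iii) follow from Theorems 5.3 and 2.1. For (ii), we have $q=1$ and must compare $\rho$ and $\rho_0$ with $\frac12$. By (2.3), $\rho_0<\frac12$ exactly when $A>1$, and $\rho=\rho_0>\frac12$ for $A\le\frac12$.

For $A\ge\frac12$, replace $U$ in (2.2) by its minorant

$$U_1(a)=\tfrac12(1+A)[(1+r)a-(1-r)].$$

The resulting ratio increases in $a$, because $2A+U_1(-\frac12)=2A-(1+A)(3-r)/4>0$. Since $U_1(a^*)=A-\frac12$,

$$\rho\le\frac{2+6A}{1+11A+6A^2}.$$

Equality holds when $r+r^2\le1$, that is, for $A\le(1+\sqrt5)/4=0.809\ldots$. The right side exceeds $\frac12$ for $A<A_c$ and is less than $\frac12$ for $A>A_c$. □

Three points remain open. We do not know whether $\varepsilon$ can be removed from (5.2), so the case $A=A_c$ is undecided. We do not know whether the constant in (5.2) can be chosen to depend only on $p$, $A$ and $\varepsilon$. Finally, over all sequences with a given $A>\frac12$, Markov or not, the critical power is shown only to lie between $2q\rho-1$ and $2q\rho_0-1$.
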